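# Simplifying the Characterization of Periodic RoPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jerad et al. (2026) showed that finite-precision soft-attention transformers with periodic rotary position embeddings (RoPE) are equivalent to past temporal logic with modular predicates. Their proof rests on an earlier characterization of transformers without positional encodings, and on a number system containing exact roots of unity. We give a short, self-contained proof that needs neither. The main observation is that the construction becomes easier when all numbers are rounded to *integers*. Softmax then selects exactly, and rotations still determine the position modulo $M$, provided that all $M$ frequencies are present. One kind of attention head computes both the past operator and the position, with no margins to tune and no errors to estimate.

## 1 Introduction

RoPE (Su et al., 2023) gives a transformer access to positions by rotating its queries and keys. Jerad et al. (2026) determined what this contributes at finite precision when the rotations are periodic. The resulting class of languages is $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$, or equivalently $\mathbf{PFO}^2[<,\mathtt{MOD}]$.

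Two routes to this result are known. The original one builds on the characterization of transformers without positional encodings by Li and Cotterell (2025). That work translates attention into two-variable logic through two summation lemmas. It simulates the past operator $\mathbf P$ with two attention layers, the second of which repairs weights that vanish in the first. Jerad et al. add a separate construction for modular predicates, using exactly represented roots of unity and a score gap and scale that depend on the modulus.

The second route is part of the study of arbitrary frequencies by X. Li et al. (2027). They show that attention depends only on capped counts. They detect $\mathbf P$ with sixteen heads that work for any frequencies, and they approximate the rotary phase by half-circle tests. Their model permits arbitrary position-wise maps in place of feedforward networks and layer normalization.

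Both routes obtain modular predicates by representing a phase accurately. We instead round every sine and cosine to $-1$, $0$ or $1$. A one-line average shows that the rounded values still separate the residues (Proposition 4), so attention only has to copy a few small integers. The head that copies them also computes $\mathbf P$. This is where most of the simplification lies. For the converse, one closure property of the temporal logic handles both attention heads and first-order quantifiers. The proof invokes no earlier expressivity result.

## 2 Preliminaries

Let $w=w_1\cdots w_N$ be a string over a finite alphabet $\Sigma$. A **subsequence** of a string is obtained by deleting any of its symbols.

### 2.1 Temporal and First-Order Logic

Formulas of $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$ are evaluated at positions $1\le i\le N+1$. The atom $\pi_a$ holds if $i\le N$ and $w_i=a$. The atom $\mathtt{MOD}_m^r$ holds if $i\equiv r\pmod m$. Formulas are built from atoms, the constants $\top,\bot$, Boolean connectives and $\mathbf P$, where $\mathbf P\varphi$ holds at $i$ if $\varphi$ holds at some $1\le j<i$. A formula defines the set of strings on which it holds at $N+1$.

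**Two-variable logic.** The logic $\mathbf{PFO}^2[<,\mathtt{MOD}]$ has two variables $x,y$, which range over $1,\dots,N$ and play symmetric roles. Its atoms are $\pi_a(x)$, $\mathtt{MOD}_m^r(x)$, comparisons of variables, and nullary predicates $\mathtt{MOD}_m^r$ stating that $N\equiv r\pmod m$. It has Boolean constants and connectives, and the bounded quantifier $\exists y<x$. The unbounded quantifier $\exists x$ may be applied only when $y$ is not free.

### 2.2 Transformers

**Finite precision.** All numbers lie in a finite set $\mathbb F\subset\mathbb R\cup\{\pm\infty\}$ containing $0$, $1$ and $\pm\infty$. Results are rounded to the nearest finite element, or to $\pm\infty$ beyond an overflow threshold. Division by $\infty$ gives $0$, as do indeterminate expressions such as $0\cdot\infty$ and $\infty-\infty$.

**Architecture.** The input $\mathrm{BOS}\,w\,\mathrm{EOS}$ occupies positions $0,\dots,N+1$, and each symbol is embedded in $\mathbb F^D$. A layer consists of an attention sublayer with finitely many heads and a ReLU feedforward sublayer. Each has a residual connection and layer normalization. Normalization subtracts the mean, divides by $\sqrt{\text{variance}+\epsilon}$ with $0\le\epsilon<1/2$, and applies a scale and a shift. Averages are computed by summing and then dividing. An output layer accepts or rejects according to the last vector at EOS. The parameters do not depend on $N$.

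**Soft attention.** Given vectors $x_0,\dots,x_{N+1}$, a head forms
$$q_i=\widehat R_i(Qx_i+b_q),\qquad k_j=\widehat R_j(Kx_j+b_k),\qquad v_j=Vx_j,\qquad S_{ij}=q_i^\top k_j .$$
Its output is $o_0=0$ and, for $i\ge1$,
$$E_{ij}=\exp\Big(S_{ij}-\max_{0\le l<i}S_{il}\Big),\qquad Z_i=\sum_{0\le j<i}E_{ij},\qquad o_i=\sum_{0\le j<i}\frac{E_{ij}}{Z_i}\,v_j .$$

**Summation.** The two sums over positions are evaluated exactly and then rounded. Hence zero terms can be dropped, and there is a constant $T=T(\mathbb F)\ge1$ such that
$$\text{every sum of at least }T\text{ positive elements of }\mathbb F\text{ evaluates to }\infty. \tag{1}$$
This is the convention under which the results of Li and Cotterell and of Jerad et al. hold; see X. Li et al. (2027, §1 and Definition 3.4). It has to be specified, because a floating-point sum that is rounded after every addition can stall, and the class of languages is then larger (Nowak et al., 2026; X. Li et al., 2027, Theorem 1.4).

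### 2.3 Periodic Rotary Position Embeddings

The matrix $\widehat R_i$ is block diagonal. Its $2\times2$ blocks are finite-precision realizations of rotations by $\theta i$, with one angle $\theta$ for each pair of coordinates. The model is **periodic** if every block is a periodic function of $i$. Equivalently, there is an $M\ge1$ with $\widehat R_{i+M}=\widehat R_i$ for all $i$.

As in Jerad et al., the angles can be chosen freely and may be $0$. An angle $\theta=2\pi a/M$ is realized by a table, indexed by $i\bmod M$, of the entrywise rounded matrices
$$\begin{pmatrix}\cos\theta i&-\sin\theta i\\ \sin\theta i&\cos\theta i\end{pmatrix}.$$
The class $\mathbf{SMAT}[\mathrm{RoPE_P}]$ consists of the languages recognized by a periodic transformer over some $\mathbb F$.

## 3 A Short Proof of the Characterization

**Theorem 1** (Jerad et al., 2026)**.** $\mathbf{SMAT}[\mathrm{RoPE_P}]=\mathbf{LTL}[\mathbf P,\mathtt{MOD}]=\mathbf{PFO}^2[<,\mathtt{MOD}]$.

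The theorem follows from Lemmas 3, 5 and 6. We describe the idea behind each one here and give the complete proofs in Appendix A.

### 3.1 From Transformers to Temporal Logic

A **feature** $f$ assigns to each string and each position $1\le i\le N+1$ a value $f(i)$ in a fixed finite set. It is **definable** if each condition $f=\sigma$ is expressed by a formula of $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$. Let $\mathrm{Sub}_t f(i)$ be the set of subsequences of $f(1)\cdots f(i-1)$ of length at most $t$, a summary familiar from Simon (1975).

**Proposition 2** (Closure)**.** *Every function of finitely many definable features is definable. If $f$ is definable, then so is $\mathrm{Sub}_t f$ for every $t$.*

By (1), a head either gives positive exponentials to fewer than $T$ positions or outputs zero. Subsequences of length at most $T$ therefore contain everything it can see.

**Lemma 3.** $\mathbf{SMAT}[\mathrm{RoPE_P}]\subseteq\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$.

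The bounded reach of finite-precision attention was observed by Merrill and Sabharwal (2023) and used by Li and Cotterell (2025). Our argument is an ordered variant of the capped-count lemma of X. Li et al. (2027, Lemma 5.1), and is of about the same length.

### 3.2 From Temporal Logic to Transformers

We take the finite elements of $\mathbb F$ to be integers. Since $\exp(-1)<1/2$, every score below the maximum then receives weight exactly $0$. The apparent obstacle is that a rounded rotation retains almost nothing of its angle. Using all $M$ frequencies overcomes this.

**Proposition 4** (Rounded phases separate residues)**.** *Let $u_i\in\{-1,0,1\}^{2M}$ list the pairs $\big(\cos\frac{2\pi ai}{M},\sin\frac{2\pi ai}{M}\big)$ for $a=0,\dots,M-1$, with each entry rounded to a nearest integer. If $u_i=u_j$, then $i\equiv j\pmod M$.*

Every head in the construction asks whether BOS has the highest score. If the positions satisfying $\varphi$ outscore BOS and the others do not, the answer is $\neg\mathbf P\varphi$. If the score of BOS depends on an entry of $u_i$, the answer is a bit of that entry.

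**Lemma 5.** $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]\subseteq\mathbf{SMAT}[\mathrm{RoPE_P}]$.

**Connection to earlier constructions.** Heads with a constant query and a value supported on BOS are used by Jerad et al. (2026) for modular predicates and by X. Li et al. (2027, Lemma 5.2) for $\mathbf P$. Brösamle and Eckstein (2026) read a position in binary from several frequencies. Storing subformulas in separate coordinates follows Yang et al. (2024), and pairing coordinates to neutralize layer normalization follows Yang and Chiang (2024). What we add is Proposition 4 and the exact integer construction that it makes possible.

### 3.3 Between Temporal and First-Order Logic

A bounded quantifier sees only which values of a feature have occurred earlier, so it falls under the case $t=1$ of Proposition 2. The underlying case analysis is that of Etessami et al. (2002). The version of the next lemma without modular predicates is due to Li and Cotterell (2025).

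**Lemma 6.** $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]=\mathbf{PFO}^2[<,\mathtt{MOD}]$.

## 4 Discussion

**The role of arithmetic.** The upper bound uses only two properties of summation: zero terms can be dropped, and (1) holds. It therefore also covers left-to-right summation in a fixed-point format that overflows to $\infty$. The lower bound shows that modular predicates need no fractional bits, whatever the modulus.

**Limitations.** As in Jerad et al. (2026, Appendix C.3), the set $\mathbb F$ in the lower bound depends on the formula, although here only its range does. We use $M$ rotary pairs where they use one per modular atom, and we make no attempt to minimize depth.

## References

M. Brösamle and S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079, 2026.

K. Etessami, M. Y. Vardi, and T. Wilke. First-order logic with two variables and unary temporal logic. *Information and Computation*, 179(2):279–295, 2002.

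S. Jerad, A. Svete, J. Li, and R. Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909, 2026.

J. Li and R. Cotterell. Characterizing the expressivity of fixed-precision transformer language models. arXiv:2505.23623, 2025.

X. Li, Z. Sha, S. Huang, X. Yang, and Z. Zhou. Rotary transformers recognize no new regular languages. arXiv:2612.47198, 2027.

W. Merrill and A. Sabharwal. A logic for expressing log-precision transformers. *NeurIPS*, 2023. arXiv:2210.02671.

F. Nowak, R. Cotterell, and R. Boumasmoud. A compositional theory of causally masked transformers. arXiv:2607.26988, 2026.

I. Simon. Piecewise testable events. In *Automata Theory and Formal Languages*, LNCS 33, 214–222, 1975.

J. Su, Y. Lu, S. Pan, A. Murtadha, B. Wen, and Y. Liu. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864, 2023.

A. Yang and D. Chiang. Counting like transformers: Compiling temporal counting logic into softmax transformers. *COLM*, 2024. arXiv:2404.04393.

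A. Yang, D. Chiang, and D. Angluin. Masked hard-attention transformers recognize exactly the star-free languages. *NeurIPS*, 2024. arXiv:2310.13897.

## A Proofs: The Characterization

### A.1 Upper Bounding Transformers

**Proof of Proposition 2.** A function of finitely many features takes a given value on finitely many tuples of arguments. This condition is a finite disjunction of conjunctions. For the second claim, define formulas indexed by strings of values:
$$\varphi_\varepsilon=\top,\qquad \varphi_{s\sigma}=\mathbf P\big(\varphi_s\wedge(f=\sigma)\big).$$
By induction on $|s|$, the formula $\varphi_s$ holds at $i$ exactly when $s$ is a subsequence of $f(1)\cdots f(i-1)$. The finitely many $\varphi_s$ with $|s|\le t$ determine $\mathrm{Sub}_t f$. ∎

**Proof of Lemma 3.** Let $M$ be a period of the rotations. We show by induction over the layers that the vector $x_i$ is a definable feature. This suffices, since acceptance is a function of the last vector at $N+1$.

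The embedding is definable, because EOS stands where no $\pi_a$ holds. Position-wise operations preserve definability by Proposition 2. It remains to treat one head.

Call $\tau(j)=(x_j,\ j\bmod M)$ the *type* of position $j$. The feature $\tau$ is definable, and $\tau(0)$ is the same for all inputs. By Proposition 2, it is enough to determine $o_i$ from $\tau(i)$ and $\mathrm{Sub}_T\tau(i)$.

Given $\tau(i)$, both $S_{ij}$ and $v_j$ are functions of $\tau(j)$. The subsequences of length one, together with $\tau(0)$, determine the maximal score. Thus $E_{ij}$ is also a known function of $\tau(j)$. Call a type *live* if this function is positive on it.

- If some subsequence of length $T$ consists of live types, then $Z_i=\infty$ by (1), and $o_i=0$.
- Otherwise, the longest subsequence of live types belongs to $\mathrm{Sub}_T\tau(i)$. It lists, in order, the types of all live positions among $1,\dots,i-1$. The other positions in that range contribute zero to both sums. Hence this list and $\tau(0)$ determine $Z_i$, and then $o_i$. ∎

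### A.2 Lower Bounding Transformers

**Proof of Proposition 4.** Let $\omega=\exp(2\pi\sqrt{-1}/M)$, and suppose that $i\not\equiv j\pmod M$. Then
$$\sum_{a=0}^{M-1}\big|\omega^{ai}-\omega^{aj}\big|^2=2M-2\,\mathrm{Re}\sum_{a=0}^{M-1}\omega^{a(i-j)}=2M .$$
The term $a=0$ on the left vanishes, so some other term exceeds $2$. For that $a$, the real parts or the imaginary parts of $\omega^{ai}$ and $\omega^{aj}$ differ by more than $1$. They therefore round to different integers. ∎

**Proof of Lemma 5.** Let $\psi$ be a formula, and let $M$ be a common multiple of its moduli. Take
$$\mathbb F=\{-D,\dots,D\}\cup\{\pm\infty\},$$
where the width $D\ge\max(8,2M)$ is even and large enough for the registers below. Their number does not depend on $D$. Give the first $M$ rotary pairs the angles $2\pi a/M$ for $a=0,\dots,M-1$, and give the remaining pairs the angle $0$. Outside layer normalization and $Z_i$, all intermediate values below are integers of magnitude at most $8$, so they lie in $\mathbb F$.

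*Registers.* Divide the residual vector into pairs of coordinates, called registers. Each holds $(1,-1)$ for true or $(-1,1)$ for false. Such a vector has sum $0$ and sum of squares $D$, and $1+\epsilon$ rounds to $1$. Layer normalization with scale $1$ and shift $0$ therefore leaves it unchanged.

The embedding has one register for each symbol, including BOS and EOS, which is true exactly at that symbol. All other registers start out false. One of them, $\bot$, is never modified. Write $[\varphi]\in\{0,1\}$ for the content of a register $\varphi$. Then $2[\varphi]$ is a linear function of the residual vector, namely the first coordinate of $\varphi$ minus that of $\bot$.

A predicate is *stored* if some register holds its truth value at positions $1,\dots,N+1$ and is false at position $0$. Thus $\bot$ and all $\pi_a$ are stored initially. To store another predicate, one sublayer adds $(2,-2)$ to a fresh register wherever the predicate holds, and adds zero elsewhere. Unused sublayers output zero.

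*Boolean connectives.* For stored $\varphi$ and $\chi$, the feedforward update
$$\mathrm{ReLU}\big(2-2[\varphi]-2[\chi]-2[\mathrm{BOS}]\big)\cdot(1,-1)$$
stores $\neg(\varphi\vee\chi)$. By repeating it we can store any Boolean function of stored predicates.

*The head.* Set $Q=0$ and $b_q=(1,0,1,0,\dots,1,0)$. The first $2M$ coordinates of $q_i$ are then $u_i$, and its first coordinate is $1$. Let the value be $2[\mathrm{BOS}]\cdot(1,-1)$ in a fresh register and zero in the others.

Scores are integers and $\exp(-1)<1/2$, so $E_{ij}$ is $1$ at positions of maximal score and $0$ elsewhere. If BOS is the only such position, then $Z_i=1$ and the head adds $(2,-2)$. If BOS is not such a position, then its weight is $0$ and the head adds zero, even if $Z_i$ overflows.

We use three keys. Here $\mathbf e_c$ is the $c$-th unit vector, $1\le c\le2M$, and $\varphi$ is stored.

| Key | Score of BOS | Score of $j\ge1$ | Predicate stored |
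|---|---|---|---|
| $(2[\mathrm{BOS}]+4[\varphi])\,\mathbf e_1$ | $2$ | $4$ if $\varphi$ holds at $j$, else $0$ | $\neg\mathbf P\varphi$ |
| $2[\mathrm{BOS}]\,(2\mathbf e_c+\mathbf e_1)$ | $4u_i[c]+2$ | $0$ | $i=1$ or $u_i[c]\ge0$ |
| $2[\mathrm{BOS}]\,(2\mathbf e_c-\mathbf e_1)$ | $4u_i[c]-2$ | $0$ | $i=1$ or $u_i[c]\ge1$ |

Rotation does not alter these keys: $\widehat R_0$ is the identity, and at $j\ge1$ the keys are supported on the first pair, whose angle is $0$. The score of BOS is congruent to $2$ modulo $4$ and all other scores are multiples of $4$, so BOS is never tied. The last column records when it wins.

*Completing the construction.* The first row and negation store $\mathbf P\varphi$ for any stored $\varphi$. At positions $i\ge2$, the predicates of the other two rows, taken over all $c$, determine $u_i$. By Proposition 4 they determine $i\bmod M$. The position $i=1$ is identified by $\neg\mathbf P\top$. Every modular atom of $\psi$ is therefore a Boolean function of stored predicates, and can itself be stored. By induction on subformulas we store $\psi$, and the output layer reads its register at EOS. ∎

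If one prefers to divide scores by $\sqrt D$, take $D\ge36$ to be an even square and multiply $b_q$ by $\sqrt D$. The scores in the table are then unchanged.

### A.3 Equating the Two Logics

**Proof of Lemma 6.**

*Forward.* At a position $x\le N$, translate atoms and connectives directly, and translate $\mathbf P\varphi$ as $\exists y<x\colon\varphi(y)$, exchanging the two variables at each level. At position $N+1$, regard the formula as a Boolean combination of atoms and formulas $\mathbf P\varphi$. Replace $\pi_a$ by $\bot$, the atom $\mathtt{MOD}_m^r$ by the nullary $\mathtt{MOD}_m^{r-1}$, and $\mathbf P\varphi$ by $\exists x\colon\varphi(x)$.

*Reverse.* Call a formula *bounded* if it contains no unbounded quantifier and no nullary predicate. We first show, by induction on size, that every bounded formula with at most one free variable agrees with a temporal formula on positions $1,\dots,N$.

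The only nontrivial case is $\exists y<x\colon\chi$. A bounded quantifier leaves just one variable free, so $\chi$ is a Boolean combination of comparisons and smaller bounded formulas with at most one free variable. Let the definable feature $f$ record the truth values of the translations of these smaller formulas. The condition $y<x$ decides all comparisons, so under it the truth of $\chi$ depends only on $f(x)$ and $f(y)$. Hence $\exists y<x\colon\chi$ is a function of $f(x)$ and $\mathrm{Sub}_1f(x)$, and Proposition 2 applies.

Now consider a sentence. The truth of a subsentence does not depend on the values of the variables. By distinguishing cases on these truth values, we can write the sentence as a Boolean combination of nullary predicates $\mathtt{MOD}_m^r$ and sentences $\exists x\colon\varphi(x)$ with $\varphi$ bounded. At position $N+1$, the former are expressed by $\mathtt{MOD}_m^{r+1}$ and the latter by $\mathbf P\varphi'$, where $\varphi'$ is the translation of $\varphi$. ∎
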